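# A Short Proof of the Worst-Case Error Formula for Sensor Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of predicting an aggregate of $n$ sensor readings from $k$ of them, when any two readings differ by at most the distance between their sensors. Das and Kempe determined the exact worst-case error for all *0-centered* aggregate functions, and thereby reduced sensor selection for symmetric 0-centered functions to $k$-median.

We give a short, self-contained proof of their theorem. The key observation is that one of their four conditions forces the aggregate to be a constant plus a sum of odd functions of one variable each. The theorem then follows from the sign of a single derivative. The proof also shows that their fourth condition is redundant.

## 1 Introduction

Reading a sensor costs energy, so a network that monitors a quantity such as the average temperature would like to consult only a few of its sensors. This is feasible when nearby sensors report similar values. It raises two questions: which sensors should be read, and how large an error must be accepted?

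Das and Kempe [3] answered both in an adversarial model, in which the sensors lie in a metric space and the readings are arbitrary subject to $|x_i-x_j|\le d(i,j)$. Let $S$ be the sampled set, and $\mathbf\Delta$ the vector of distances to $S$. Their main theorem [3, Theorem 3.9] states that for every 0-centered aggregate function $f$ (see Definition 3.3):

1. The hardest observation to predict from is the one in which all sampled readings are $0$.
2. The worst-case error of the best predictor equals $\frac12(f(\mathbf\Delta)-f(-\mathbf\Delta))$.

The difficulty lies in the inequality
$$f(\mathbf b+\mathbf\Delta)-f(\mathbf b-\mathbf\Delta)\;\le\; f(\mathbf\Delta)-f(-\mathbf\Delta).$$
The original proof [3, Lemma 3.8] allows for interactions between the arguments of $f$. It expands both sides into telescoping sums. One sum is evaluated by an induction over two doubly indexed families of vectors. The other is bounded by integrals along the coordinate axes, which are then shifted and reflected in a case analysis.

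Our contribution is to show that there are no interactions to control. Split $f$ into its even and odd parts with respect to $x_i$. The symmetry condition on $f$ says that the even part ignores $x_i$, and that the odd part ignores everything else. Hence $f$ is a sum of functions of one variable, and the inequality can be checked one coordinate at a time.

**Remark 1.1** *The complete proof consists of Proposition 2.1, Lemma 3.4 and Theorem 3.5. Its only outside tool is the one-variable mean value theorem. We add no hypotheses; in particular, mixed partial derivatives need not be continuous.*

### 1.1 Related Work

The closest work is that of Das and Kempe [3], which contains the only earlier proof of the general theorem that we know of. The model, all three theorems below and the reductions to clustering are theirs. Proposition 2.1 and Sections 3.1, 3.2 and 3.4 follow their reasoning, and are included for completeness. Their proof also splits the particular difference $f(\mathbf x)-f(-\mathbf x)$ into one-variable terms, which corresponds to the "odd" half of our Lemma 3.4. The new step is to combine this with the "even" half, so that $f$ itself splits. Their later paper [4] concerns randomized sampling for the average.

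For *linear* functionals on convex, centrally symmetric classes, the principle that zero data are the worst goes back to Smolyak and Bakhvalov [2]. Optimal integration of Lipschitz functions was studied by Sukharev [11], among others. Novak [9] and Krieg and Ullrich [7] survey this area. The linear principle covers the average, but does not apply directly to nonlinear aggregates.

Two further ingredients are classical. The extreme extensions in Section 2 are those of McShane [8]. The one-variable inequality that we prove within Theorem 3.5 is familiar in approximation theory, as a property of odd extensions of concave moduli of continuity (see, e.g., [6]).

## 2 Preliminaries and Notation

Vectors are set in bold and compared coordinatewise. The vector $\mathbf x_{i\mapsto t}$ is obtained from $\mathbf x$ by replacing $x_i$ with $t$. We write $\partial_i f$ for the partial derivative of $f:\mathbb R^n\to\mathbb R$ in its $i$th argument, and call $f$ *monotone* if $\mathbf x\le\mathbf y$ implies $f(\mathbf x)\le f(\mathbf y)$.

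The sensors $1,\dots,n$ carry a metric $d$, in which distinct sensors may be at distance $0$. Throughout, $S$ is a nonempty set of sensors, and $\Delta_i:=d(i,S)=\min_{j\in S}d(i,j)$. The *$k$-median* and *$k$-center* problems ask for a $k$-element set $S$ minimizing $\sum_i\Delta_i$ and $\max_i\Delta_i$, respectively.

A vector of readings is *valid* if $|x_i-x_j|\le d(i,j)$ for all of its indices $i,j$. A *valid $S$-assignment* is a valid vector $\mathbf x\in\mathbb R^S$, such as the all-zero vector $\mathbf 0^{(S)}$. Its *valid extensions* are the valid vectors in $\mathbb R^n$ that agree with it on $S$.

After seeing $\mathbf x$, the algorithm announces a prediction $p$, and the adversary picks a valid extension $\mathbf y$. The error under optimal play, and its worst case over valid $S$-assignments, are
$$E(S,\mathbf x):=\inf_p\,\sup_{\mathbf y}|p-f(\mathbf y)|,\qquad E(S):=\sup_{\mathbf x}E(S,\mathbf x).$$

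For a valid $S$-assignment $\mathbf x$, define $\mathbf x^+,\mathbf x^-\in\mathbb R^n$ by
$$x_i^+:=\min_{j\in S}\,(x_j+d(i,j)),\qquad x_i^-:=\max_{j\in S}\,(x_j-d(i,j)).$$
Taking $j$ nearest to $i$ in both expressions, we see that
$$\mathbf x^+\le\mathbf x^-+2\mathbf\Delta,\qquad\text{and}\qquad \mathbf x^\pm=\pm\mathbf\Delta\ \text{ when }\mathbf x=\mathbf 0^{(S)}.\tag{1}$$

**Proposition 2.1** *If $f$ is monotone, the best prediction is $\frac12(f(\mathbf x^+)+f(\mathbf x^-))$, and $E(S,\mathbf x)=\frac12(f(\mathbf x^+)-f(\mathbf x^-))$.*

**Proof.** For each $j\in S$, the vectors $(x_j\pm d(i,j))_i$ are valid by the triangle inequality. Coordinatewise minima and maxima preserve validity, so $\mathbf x^+$ and $\mathbf x^-$ are valid. They agree with $\mathbf x$ on $S$: for $i\in S$, the validity of $\mathbf x$ makes $j=i$ optimal in both definitions. Every valid extension $\mathbf y$ satisfies $\mathbf x^-\le\mathbf y\le\mathbf x^+$. Thus $f(\mathbf x^-)$ and $f(\mathbf x^+)$ are the least and greatest possible values of $f(\mathbf y)$, and their midpoint is the best prediction. ■

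## 3 Characterizing the Worst-Case Error

We begin with the average and the maximum, and then turn to the general theorem, whose proof is independent of both.

### 3.1 Predicting the Average

**Theorem 3.1** *For $f(\mathbf x)=\frac1n\sum_i x_i$, we have $E(S)=E(S,\mathbf 0^{(S)})=\frac1n\sum_i\Delta_i$.*

**Proof.** Proposition 2.1 gives $E(S,\mathbf x)=\frac1{2n}\sum_i(x_i^+-x_i^-)$. Now apply (1). ■

### 3.2 Predicting the Maximum or Minimum

**Theorem 3.2** *For $f(\mathbf x)=\max_i x_i$ or $f(\mathbf x)=\min_i x_i$, we have $E(S)=E(S,\mathbf 0^{(S)})=\frac12\max_i\Delta_i$.*

**Proof.** Let $M$ be the largest sampled reading. Then $\max_i x_i^-=M$ and $\max_i x_i^+\le M+\max_i\Delta_i$, with equality for $\mathbf 0^{(S)}$. Proposition 2.1 gives the claim for the maximum. For the minimum, negate all readings. ■

### 3.3 The general result

The following is Definition 3.7 of [3].

**Definition 3.3 (0-centered)** *A function $f:\mathbb R^n\to\mathbb R$ is* 0-centered *if, for all $\mathbf x$ and all $i,j$ (including $i=j$):*

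1. *$f$ is monotone, and its first and second partial derivatives exist.*
2. *$(\partial_j f)(\mathbf x)=(\partial_j f)(\mathbf x_{i\mapsto -x_i})$.*
3. *$(\partial_i^2f)(\mathbf x)\le0$ if $x_i>0$, and $(\partial_i^2f)(\mathbf x)\ge0$ if $x_i<0$.*
4. *$(\partial_if)(\mathbf x)\le(\partial_if)(\mathbf 0_{i\mapsto x_i})$.*

We first show that condition 2 separates the variables. Define the odd functions
$$\varphi_i(t):=\tfrac12\big(f(\mathbf 0_{i\mapsto t})-f(\mathbf 0_{i\mapsto -t})\big).$$

**Lemma 3.4** *If $f$ has first partial derivatives satisfying condition 2, then $f(\mathbf x)=f(\mathbf 0)+\sum_i\varphi_i(x_i)$ for all $\mathbf x\in\mathbb R^n$.*

**Proof.** Fix $i$, and let
$$u(\mathbf x):=\tfrac12\big(f(\mathbf x)+f(\mathbf x_{i\mapsto -x_i})\big),\qquad v(\mathbf x):=\tfrac12\big(f(\mathbf x)-f(\mathbf x_{i\mapsto -x_i})\big).$$
Condition 2 says that $\partial_i u=0$, and that $\partial_j v=0$ for all $j\ne i$. So $u$ does not depend on $x_i$, while $v$ depends only on $x_i$. Therefore
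$$f(\mathbf x)=u(\mathbf x)+v(\mathbf x)=u(\mathbf x_{i\mapsto0})+v(\mathbf 0_{i\mapsto x_i})=f(\mathbf x_{i\mapsto0})+\varphi_i(x_i).$$
Applying this identity for $i=1,\dots,n$ in turn proves the lemma. ■

**Theorem 3.5 (Das and Kempe)** *If $f$ is 0-centered, then for every nonempty set $S$,*
$$E(S)=E(S,\mathbf 0^{(S)})=\tfrac12\big(f(\mathbf\Delta)-f(-\mathbf\Delta)\big)=\sum_i\varphi_i(\Delta_i).$$

**Proof.** By Lemma 3.4, $\varphi_i(t)=f(\mathbf 0_{i\mapsto t})-f(\mathbf 0)$, so conditions 1 and 3 make $\varphi_i'$ non-increasing on $[0,\infty)$. Since $\varphi_i$ is odd, $\varphi_i'$ is even. Hence
$$\frac{d}{db}\big(\varphi_i(b+\Delta_i)-\varphi_i(b-\Delta_i)\big)=\varphi_i'(|b+\Delta_i|)-\varphi_i'(|b-\Delta_i|)$$
is non-negative for $b\le0$ and non-positive for $b\ge0$. The difference $\varphi_i(b+\Delta_i)-\varphi_i(b-\Delta_i)$ is thus largest at $b=0$, where it equals $2\varphi_i(\Delta_i)$.

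Now let $\mathbf x$ be a valid $S$-assignment, and put $\mathbf b:=\mathbf x^-+\mathbf\Delta$. By (1), $\mathbf x^+\le\mathbf b+\mathbf\Delta$. Proposition 2.1, monotonicity and Lemma 3.4 give
$$\begin{aligned}
2E(S,\mathbf x)&\le f(\mathbf b+\mathbf\Delta)-f(\mathbf b-\mathbf\Delta)\\
&=\sum_i\big(\varphi_i(b_i+\Delta_i)-\varphi_i(b_i-\Delta_i)\big)\\
&\le 2\sum_i\varphi_i(\Delta_i)\;=\;f(\mathbf\Delta)-f(-\mathbf\Delta).
\end{aligned}$$
By (1) and Proposition 2.1, the last expression is $2E(S,\mathbf 0^{(S)})$. ■

**Remark 3.6** *Condition 4 was never used. In fact, it always holds with equality, since Lemma 3.4 gives $(\partial_if)(\mathbf x)=\varphi_i'(x_i)$.*

**Remark 3.7** *A side comment after Definition 3.7 in [3] suggests that any sum of monotone functions, each convex on $\mathbb R^-$ and concave on $\mathbb R^+$, is 0-centered. Lemma 3.4 shows that the summands must also be odd, up to additive constants.*

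*Without oddness, the conclusion of Theorem 3.5 can fail. Take two sensors at distance $1$, $S=\{1\}$, and $f(\mathbf x)=\psi(x_1)+\psi(x_2)$, where $\psi(t)=t$ for $t\le0$ and $\psi(t)=\arctan t$ for $t\ge0$. The reading $0$ gives error $\frac12(1+\frac\pi4)<1$, while the reading $-1$ gives error $1$. The theorems of [3] are unaffected.*

### 3.4 Approximation Algorithms

Theorems 3.1 and 3.2 identify sensor selection for the average with $k$-median, and for the maximum or minimum with $k$-center. The general reduction of [3] follows from Theorem 3.5.

**Corollary 3.8** *Let $f$ be 0-centered and invariant under permutations of its arguments. Then all $\varphi_i$ equal one function $\varphi$, the distances $d'(i,j):=\varphi(d(i,j))$ form a metric, and $E(S)=\sum_i d'(i,S)$.*

**Proof.** The $\varphi_i$ coincide by symmetry, and $\varphi$ is non-decreasing with $\varphi(0)=0$. For $s,t\ge0$, the difference $\varphi(s+t)-\varphi(s)$ is non-increasing in $s$, because $\varphi'$ is non-increasing on $[0,\infty)$. Hence $\varphi(s+t)\le\varphi(s)+\varphi(t)$, and $d'$ is a metric. Monotonicity gives $d'(i,S)=\varphi(\Delta_i)$, so Theorem 3.5 yields the formula. ■

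Every approximation guarantee for metric $k$-median therefore transfers to these aggregates. Arya et al. [1] give a polynomial-time $(3+\varepsilon)$-approximation for each fixed $\varepsilon>0$, and a recent preprint [10] announces the factor $1+2/\mathrm e+\varepsilon$ for rational metrics. For the maximum and minimum, the $2$-approximation for metric $k$-center of Hochbaum and Shmoys [5] applies. In all cases, once $S$ has been read, the optimal prediction of Proposition 2.1 takes $O(kn)$ operations and two evaluations of $f$.

## 4 Conclusions

We have derived the worst-case error formula of Das and Kempe from the fact that every 0-centered function is a sum of one-variable functions. The same fact marks the limits of the theorem: it covers no aggregate in which different readings interact. Such aggregates, including the median proposed for study in [3, 4], call for other arguments. It would be interesting to find a natural condition that permits interactions and still makes identical readings the adversary's best choice.
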